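# Idle Predicates in Scientific Inquiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paradigm of Osherson, Stob and Weinstein, a first-order theory is extendable if some scientist converges, in each of its countable models, to a truth that does not follow from the theory and the data. Admitting every sentence as a hypothesis, we ask how extendability depends on observable symbols that the theory never mentions. If any countable set of such symbols makes a theory extendable, then two unary predicates do so; one is not always enough. Two suffice exactly when every existentially closed structure for the theory falsifies one of its ∃∀ consequences. For relational ∃∀ sentences, extendability is $\Pi^1_1$-complete in the sentence's own language, but $\Pi^0_1$-complete once two unused unary predicates are added.

**Keywords.** Inductive inference, first-order logic, existentially closed structures, language dependence

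## 1. Introduction

This paper asks whether the prospects of an empirical investigation can depend on vocabulary about which the investigator knows nothing. We work in the paradigm of Osherson, Stob and Weinstein (1990, 1992). A scientist is given a background theory $T$ and receives basic facts about an unknown model of $T$. He must stabilize to a true sentence that is not deducible from $T$ and the facts. Those authors fix a language and exhibit a machine that succeeds whenever any scientist does. When the language varies, so does the possibility of success.

(1) Suppose that Nature is known to be a dense linear order with a first point and no last point.

- a) If only the order is observed, nothing can be discovered, since the theory is complete.
- b) If it is also observed which points are red, something can always be discovered. The color of the first point can be identified in the limit, and no finite data entail it.

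The predicate "red" is *idle*, in the sense that the theory does not mention it. One might expect each further idle symbol to rescue further theories. We show that, when all sentences are admissible hypotheses, the gain ends at exactly two unary predicates. Some theories need both, and a theory that is not rescued by two is not rescued by any countable supply of predicates, functions and constants. We also characterize the theories that cannot be rescued.

There are two applications. First, the theories $I\Sigma_1$, $B\Sigma_1+\exp$ and $I\Delta_0+\exp$ of arithmetic behave in three different ways: the first needs no idle predicate, the second needs one, and the third cannot be rescued. Second, we determine how hard it is to tell whether success is possible for a relational ∃∀ sentence, with and without two idle predicates.

The closest earlier work is the universality theorem just mentioned, in which our Lemma (5) is implicit. Its proof uses the locking argument of Blum and Blum (1975). Gaifman, Osherson and Weinstein (1990) study the usefulness of theoretical terms, whereas our new symbols are observable and unconstrained. Mullins (2026) studies predictions not entailed by the data, in a topological setting. Lemma (13) adapts the idea of a generic expansion (see Winkler, 1975; Chatzidakis & Pillay, 1998). I know of no earlier treatment of idle vocabulary in this paradigm.

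Section 2 presents the paradigm and reduces extendability to a property of models. Section 3 proves that two predicates suffice, and Section 4 that one does not. Sections 5 and 6 contain the applications, and Section 7 concludes.

## 2. Inquiry in a variable language

### 2.1. Preliminaries

Languages are countable and first-order with identity. Structures are countable. Throughout, $T$ is a set of sentences of a language $\mathcal L$. An *∃∀ sentence* has the form $\exists\bar x\,\varphi$ with $\varphi$ universal; either block of quantifiers may be empty. The set of existential sentences true in $\mathcal S$ is denoted $Th_\exists(\mathcal S)$.

Suppose that $\mathcal L\subseteq\mathcal L'$. By unnesting terms, an existential $\mathcal L'$-formula with free variables among $\bar z$ can be put in *normal form*, as a finite disjunction of formulas $\exists\bar y(\lambda\wedge\rho)$. Here $\lambda$ is a quantifier-free $\mathcal L$-formula deciding all equalities among $\bar z\bar y$, and $\rho$ is a conjunction of formulas $R\bar v$, $\neg R\bar v$ and $f\bar v=v$, with $R,f$ new symbols and $\bar v,v$ variables. Constants count as 0-ary functions.

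A conjunction of the latter kind is a *condition* if it can be satisfied with distinct values for its variables. A condition can be imposed on any distinct elements of any $\mathcal L$-structure by choosing a suitable expansion. If an existential $\mathcal L'$-sentence $\varepsilon$ is true in a structure, then some tuple of that structure satisfies a formula $\gamma\wedge q$ implying $\varepsilon$, where $q$ is a condition and $\gamma$ is a quantifier-free $\mathcal L$-formula implying that its variables are distinct. We call $\gamma\wedge q$ a *witness* for $\varepsilon$.

### 2.2. Success

A *basic* formula is an atomic formula or its negation. An *environment* for $\mathcal S$ is an $\omega$-sequence listing the basic formulas true in $\mathcal S$ under some assignment of the variables onto $\mathcal S$. A *scientist* is a partial function from finite sequences of basic formulas to sentences. It *converges* to $\theta$ on an environment if its value is $\theta$ on almost all initial segments.

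(2) DEFINITION: Let $\mathcal L'\supseteq\mathcal L$. A scientist for $\mathcal L'$ *succeeds* in an $\mathcal L'$-structure $\mathcal S\models T$ just in case, on each environment for $\mathcal S$, it converges to some $\mathcal L'$-sentence $\theta$ such that $\mathcal S\models\theta$ and $T\cup Th_\exists(\mathcal S)\not\models\theta$. $T$ is *extendable in* $\mathcal L'$ just in case some scientist succeeds in every such $\mathcal S$.

This is **P**-extendability in the sense of Osherson, Stob and Weinstein (1992), with **P** the set of all $\mathcal L'$-sentences.

(3) DEFINITION: Let $\mathcal L_k$ result from adding $k$ new unary predicates to $\mathcal L$. The *index* of $T$ is the least $k$ such that $T$ is extendable in $\mathcal L_k$, or $\infty$ if there is no such $k$.

### 2.3. Barren models

(4) DEFINITION: A model $\mathcal S$ of $T$ is *barren* just in case every ∃∀ sentence true in $\mathcal S$ follows from $T\cup Th_\exists(\mathcal S)$.

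(5) LEMMA: In any language, $T$ is extendable iff it has no barren model. Moreover, some scientist succeeds in all models of $T$ that are not barren.

*Proof.* Enumerate the universal formulas. On data $\sigma$, announce the existential closure of the first $\varphi$ such that $\varphi$ is consistent with $\sigma$ and the existential closure of $\varphi$ does not follow from $T$ and that of $\bigwedge\sigma$. A formula that fails this test fails it on all further data. In an environment for $\mathcal S$ with assignment $g$, a formula $\varphi$ passes forever iff $\mathcal S\models\varphi[g]$ and its existential closure does not follow from $T\cup Th_\exists(\mathcal S)$. Since $g$ is onto, such a $\varphi$ exists when $\mathcal S$ is not barren. The scientist then succeeds.

Conversely, let $\Psi$ succeed in all models of $T$, and let $\mathcal S\models T$. There are $\theta$, $\sigma$ and a finite assignment $h$ satisfying $\sigma$ in $\mathcal S$ such that $\Psi(\sigma')=\theta$ whenever $\sigma'$ extends $\sigma$ and is satisfied by an extension of $h$. Otherwise we could always prolong the data so that $\Psi$ changes its conjecture or is undefined. Alternating such steps with steps that assign every variable, name every element and list every true basic formula would give an environment on which $\Psi$ does not converge.

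Since $\Psi$ converges to $\theta$ on an environment for $\mathcal S$, we have $T\cup Th_\exists(\mathcal S)\not\models\theta$. Let $p$ consist of the universal formulas satisfied by $h$ whose free variables lie in its domain. Suppose that $h'$, with the same domain, satisfies $p$ in $\mathcal U\models T$. Then $h'$ satisfies $\sigma$, and all finite data satisfiable over $h'$ in $\mathcal U$ are satisfiable over $h$ in $\mathcal S$. So $\Psi$ converges to $\theta$ on an environment for $\mathcal U$, whence $\mathcal U\models\theta$. By compactness, $T\cup\{\exists\bar x\varphi\}\models\theta$ for some $\varphi\in p$. The sentence $\exists\bar x\varphi$ shows that $\mathcal S$ is not barren. ∎

(6) LEMMA: If $\mathcal S'$ is a barren model of $T$ in $\mathcal L'\supseteq\mathcal L$, then its $\mathcal L$-reduct is barren. Hence idle symbols never destroy extendability.

*Proof.* An ∃∀ sentence $\chi$ of $\mathcal L$ true in $\mathcal S'$ follows from $T$ and an existential $\varepsilon$ true in $\mathcal S'$. Take a witness $\gamma\wedge q$ for $\varepsilon$. Every $\mathcal L$-model of $T\cup\{\exists\bar z\gamma\}$ expands to a model of $\varepsilon$, so it satisfies $\chi$. ∎

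### 2.4. Existential closure

A substructure $\mathcal E$ of a model of $T$ is *existentially closed (e.c.) for* $T$ if every existential formula with parameters in $\mathcal E$ that holds in some model of $T$ extending $\mathcal E$ holds in $\mathcal E$. Such an $\mathcal E$ need not satisfy $T$. We use two standard facts (Hodges, 1993, Chapter 8).

(7) a) Every model of $T$ extends to an e.c. structure for $T$.

b) If a universal formula holds of $\bar a$ in an e.c. structure for $T$, then it is implied over $T$ by an existential formula that holds of $\bar a$.

(8) DEFINITION: Let $\mathcal S\models T$. A universal formula $\varphi(\bar x)$ is *loose* in $\mathcal S$ just in case it is satisfiable in $\mathcal S$ but is implied over $T$ by no existential formula $\psi(\bar x)$ satisfiable in $\mathcal S$. $\mathcal S$ is *tight* just in case no formula is loose in it.

Tight models are plainly barren.

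(9) LEMMA: $T$ has a tight model iff some e.c. structure for $T$ satisfies all ∃∀ consequences of $T$.

*Proof.* Let $\mathcal S$ be tight, and extend it to an e.c. structure $\mathcal E$. If $T\models\exists\bar x\varphi$ with $\varphi$ universal, some existential $\psi$ implies $\varphi$ over $T$ and holds of a tuple $\bar a$ of $\mathcal S$. Then $\varphi(\bar a)$ holds in a model of $T$ extending $\mathcal E$, hence in $\mathcal E$.

Conversely, if an e.c. structure $\mathcal E$ satisfies the ∃∀ consequences of $T$, then some $\mathcal S\models T$ satisfies all ∀∃ sentences true in $\mathcal E$. A universal formula satisfiable in $\mathcal S$ is then satisfiable in $\mathcal E$. By (7)b it is implied over $T$ by an existential formula satisfiable in $\mathcal E$, and therefore in $\mathcal S$. ∎

## 3. Sufficiency of two predicates

(10) THEOREM: The following are equivalent.

- (a) $T$ is extendable in some countable language $\mathcal L'\supseteq\mathcal L$.
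- (b) $T$ is extendable in $\mathcal L_2$.
- (c) In $\mathcal L$, every e.c. structure for $T$ falsifies some ∃∀ consequence of $T$.

The e.c. structures for a ∀∃ theory are among its models. Thus:

(11) COROLLARY: A consistent theory with ∀∃ axioms is extendable in no language.

The next corollary concerns assumptions that exclude no finite observation.

(12) COROLLARY: Let $\mathcal L$ be finite and relational, and let the sentence $\tau$ be consistent with every satisfiable existential sentence. Then $\tau$ has finite index iff it is false in almost all finite structures.

*Proof.* Every structure embeds in a model of $\tau$, so the only e.c. structure for $\tau$ is the countable random structure. Its complete theory has ∀∃ axioms and consists of the almost sure sentences (Fagin, 1976). So it satisfies the ∃∀ consequences of $\tau$ iff it satisfies $\tau$. ∎

In Theorem (10), (b) trivially implies (a). Given Lemmas (5) and (9), the next lemma shows that (a) implies (c), and the one after it that (c) implies (b).

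### 3.1. Tightness survives new symbols

(13) LEMMA: If $T$ has a tight model in $\mathcal L$, then it has one in every $\mathcal L'\supseteq\mathcal L$.

*Proof.* Let $\mathcal S$ be tight. Call an existential $\mathcal L'$-sentence *possible* if it holds in an expansion of $\mathcal S$. Suppose that $\varepsilon$ is possible and $T\models\exists\bar x\varphi$, with $\varphi$ a universal $\mathcal L'$-formula. We claim that some existential $\psi'(\bar x)$ implies $\varphi$ over $T$ and makes $\varepsilon\wedge\exists\bar x\psi'$ possible.

Let $\bar d$ satisfy a witness $\gamma\wedge q_0$ for $\varepsilon$ in an expansion of $\mathcal S$. Regard $q_0(\bar d)$ as a finite partial interpretation of the new symbols. There are a tuple $\bar a$ and a finite partial interpretation $q\supseteq q_0$ such that every expansion of $\mathcal S$ respecting $q$ satisfies $\varphi(\bar a)$. Otherwise successive finite extensions would falsify $\varphi$ at every tuple, yielding an expansion of $\mathcal S$ in which $\exists\bar x\varphi$ fails.

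Let $\bar b$ list without repetition the elements in $\bar d$, $\bar a$ and $q$. Write $q$ as a condition $q(\bar z)$ on $\bar b$, and let $\bar z'$ be the variables corresponding to $\bar a$. Consider this property of a tuple $\bar z$ in an arbitrary $\mathcal L$-structure:

> The entries of $\bar z$ are distinct, and every expansion satisfying $q(\bar z)$ satisfies $\varphi(\bar z')$.

It is expressed by a universal $\mathcal L$-formula $\varphi^*(\bar z)$. Indeed, for each disjunct $\exists\bar y(\lambda\wedge\rho)$ of the normal form of $\neg\varphi(\bar z')$, the equalities in $\lambda$ determine whether $\rho$ is compatible with $q$. We assert distinctness and deny $\exists\bar y\lambda$ for the compatible disjuncts.

Now $\bar b$ satisfies $\varphi^*\wedge\gamma$. By tightness, this formula is implied over $T$ by an existential $\psi(\bar z)$ satisfiable in $\mathcal S$. Let $\psi'(\bar x)$ be $\exists\bar z(\psi\wedge q\wedge\bar x=\bar z')$. It implies $\varphi$ over $T$. Imposing $q$ on a solution of $\psi$ makes both $\varepsilon$ and $\exists\bar x\psi'$ true. This proves the claim.

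Apply the claim successively to all ∃∀ consequences of $T$ in $\mathcal L'$. By compactness, the resulting existential sentences hold together in a model of $T$. As in the proof of Lemma (9), an e.c. extension of this model satisfies all those consequences. Lemma (9), applied in $\mathcal L'$, finishes the proof. ∎

### 3.2. Two predicates expose every loose formula

(14) LEMMA: Let $\mathcal S^+$ be a barren model of $T$ in $\mathcal L_k$, with $\mathcal L$-reduct $\mathcal S$.

- (a) If $k=1$, no formula with one free variable is loose in $\mathcal S$.
- (b) If $k=2$, $\mathcal S$ is tight.

*Proof.* View expansions of $\mathcal S$ as colorings with $2^k$ colors, and call the colors of $\mathcal S^+$ *original*. By barrenness, each ∃∀ sentence $\chi$ true in $\mathcal S^+$ has a *certificate* $(\bar d,\gamma)$. This means that $\gamma(\bar z)$ is a quantifier-free $\mathcal L$-formula, true of $\bar d$ and implying distinctness, and that $\chi$ holds under every coloring of $\mathcal S$ in which some solution of $\gamma$ bears the original colors of $\bar d$. We may always lengthen $\bar d$ and strengthen $\gamma$.

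Let $A$ be the union of the finite subsets of $\mathcal S$ definable by existential $\mathcal L$-formulas without parameters.

*Step 1. For each color $i$, every existential $\mathcal L$-formula $\delta$ satisfiable in $\mathcal S$ has a solution whose entries outside $A$ all have original color $i$.*

We may assume that $\delta$ is quantifier-free. Choose a solution $\bar a$ whose set $I$ of positions of color $i$ is maximal, and let $l\notin I$. The universal sentence $\chi$ saying that no solution has color $i$ throughout $I\cup\{l\}$ is true in $\mathcal S^+$. Take a certificate $(\bar d,\gamma)$ such that $\bar d$ includes $\bar a$ and $\gamma$ implies the corresponding instance of $\delta$. Say that $a_l=d_m$.

Suppose that the solutions of $\gamma$ have infinitely many different $m$th entries. Thin out a sequence of solutions with distinct $m$th entries until each coordinate is constant or one-one. We obtain solutions $\bar c,\bar c'$ such that $c_m\ne c'_m$, and $c_u=c'_v$ only if $u=v$. Color both like $\bar d$, except that $c'_m$ gets color $i$. Then $\chi$ holds because of $\bar c$ and fails because of $\bar c'$. So there are only finitely many $m$th entries, and $a_l\in A$.

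*Step 2. Choosing a loose formula.*

Suppose that some formula is loose. Choose a loose $\varphi(\bar x)$, a solution $\bar a$ and a color $j$ so as to minimize
$$n=|\{l: a_l\notin A\text{ and }a_l\text{ has original color }j\}|.$$
For each $a_l\in A$, choose an existential $\mathcal L$-formula $\alpha_l$ that holds of $a_l$ and has finitely many solutions. Let $A_1$ be the set of all these solutions. Let $\chi$ say that some $\bar x$ satisfies $\varphi(\bar x)$ and the $\alpha_l(x_l)$ and bears the original colors of $\bar a$. This is an ∃∀ sentence true in $\mathcal S^+$.

Take a certificate $(\bar d,\gamma(\bar z))$ for $\chi$. Enlarge it so that $\bar d$ includes $A_1$ and $\gamma$ implies $\alpha_l(z_m)$ whenever $\alpha_l(d_m)$ holds with $d_m\in A_1$. By counting the solutions of each $\alpha_l$, every solution of $\gamma$ includes $A_1$.

*Step 3. Some existential $\mathcal L$-formula $\delta(\bar z)$ satisfiable in $\mathcal S$ implies $\gamma(\bar z)$, and implies $\neg\varphi(\bar z')$ for every tuple $\bar z'$ of variables from $\bar z$.*

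Begin with $\delta=\gamma$ and conjoin the finitely many formulas $\neg\varphi(\bar z')$ one at a time. Suppose that satisfiability is lost at $\bar z'$. Then the universal sentence $\forall\bar z(\delta\to\varphi(\bar z'))$ is true in $\mathcal S$. By Lemma (6) it follows from $T$ and some $\varepsilon\in Th_\exists(\mathcal S)$. So $\varepsilon\wedge\exists\bar z(\delta\wedge\bar x=\bar z')$ implies $\varphi(\bar x)$ over $T$, contrary to looseness.

*Step 4. Recoloring.*

Fix a color $i$, and let $\bar c$ be a solution of $\delta$ as in Step 1. Recolor $\mathcal S$ by giving $\bar c$ the original colors of $\bar d$ and giving every other element color $j$. Then $\chi$ holds, say at $\bar b$. Call position $l$ *external* if $b_l$ is not an entry of $\bar c$. Since $\varphi(\bar b)$ holds, Step 3 shows that some position is external.

If $l$ is external, then $b_l$ has new color $j$, so $a_l$ has original color $j$. Also $a_l\notin A$, for otherwise $b_l\in A_1$ and $b_l$ would be an entry of $\bar c$. Hence there are at most $n$ external positions, and $n\ge1$. This proves (a), since a loose formula in one variable would give $n=0$.

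For (b), note that $\bar b$ itself satisfies a loose formula. By the minimality of $n$, each of the three colors other than $i$ is the original color of $b_l$ for at least $n$ positions $l$ with $b_l\notin A$. By the choice of $\bar c$, all these positions are external. So $3n\le n$, contradicting $n\ge 1$. ∎

## 4. Insufficiency of one predicate

(15) THEOREM: The indices of consistent theories are exactly $0$, $1$, $2$ and $\infty$.

*Proof.* Theorem (10) excludes other values, and Corollary (11) supplies index $\infty$. The theory of linear orders having a first or a last point has index $0$ (Osherson, Stob & Weinstein, 1992, Example 14). The theory in (1) is complete, so its model is barren, and "$x$ is first" is loose in that model. By Lemma (14)a its index is $1$. It remains to construct a theory of index $2$.

Let $\mathcal K$ be the class of finite structures of the following kind. The universe is partitioned into sorts $X_0,X_1,W$. Members of $X_0\cup X_1$ are *points*, and members of $W$ are *markers*. A symmetric relation of *linkage* holds only between $X_0$ and $X_1$. A relation $K(w,x,y)$, symmetric in $x,y$, holds only when $w$ is a marker and $x,y$ are distinct, unlinked points.

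This class has free amalgamation. Let $\mathcal U$ be its Fraïssé limit (Hodges, 1993, Chapter 7). Let $\mathcal L=\{W,K\}$, and let $T$ be the complete theory of the $\mathcal L$-reduct of $\mathcal U$. By $\omega$-categoricity, this reduct is the only model of $T$.

The formula "$x,y$ are distinct points and $\forall w\neg K(w,x,y)$" is loose. Linked points satisfy it, but in any finite configuration we can erase the links, add a marker for any two points, and embed the result in $\mathcal U$. So $T$ has no tight model, and its index is at most $2$.

We now exhibit a barren model in $\mathcal L_1$. Let $\mathcal K^*$ consist of the members of $\mathcal K$ colored so that $X_0$ is red and $X_1$ is blue, with markers colored arbitrarily. Let $\mathcal U^*$ be its Fraïssé limit, and $\mathcal S^+$ the $\mathcal L_1$-reduct of $\mathcal U^*$. Without its colors, $\mathcal U^*$ has the extension property for $\mathcal K$, so $\mathcal S^+\models T$. Since links can be erased, every coloring of a finite $\mathcal L$-substructure of $\mathcal U$ embeds in $\mathcal S^+$.

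Let $\mathcal V\models T\cup Th_\exists(\mathcal S^+)$, and regard $\mathcal V$ as a coloring of $\mathcal U$. We claim that each finite $D\subseteq\mathcal U^*$ admits an injection $f$ into $\mathcal V$ preserving colors, $W$, $K$, linkage, and their negations.

The claim implies barrenness. Suppose that a universal $\mathcal L_1$-formula holds of $\bar a\subseteq D$ but fails at $f(\bar a)$. Take a finite set containing $f(D)$ and a counterexample. Sort its points by color, and keep only the links within $f(D)$. The result belongs to $\mathcal K^*$ and embeds in $\mathcal U^*$ by an extension of $f^{-1}$. This gives a counterexample at $\bar a$, which is impossible. So every ∃∀ sentence true in $\mathcal S^+$ is true in $\mathcal V$.

The proof of the claim starts with a device familiar from work on indivisible structures (see El-Zahar & Sauer, 1991). A *type* is a one-point extension in $\mathcal K$ of a finite substructure of $\mathcal U$, called its *base*. Every type is realized in $\mathcal U$. For each sort $Z$ there are a type $p_Z$ of that sort and a color $j_Z$ such that every type extending $p_Z$ has a realization of color $j_Z$ in $\mathcal V$. Indeed, either all types of sort $Z$ have red realizations, or some such type has only blue ones. Let $B$ be the union of the three bases.

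Let $D_0\subseteq D$ consist of the markers not of color $j_W$ and, if $j_{X_0}=j_{X_1}$, the points not of that color. The points of $D_0$ share a color, so they are unlinked. Form a colored $\mathcal L$-structure with $2|D_0|+|B|$ points of that color (either color if $D_0$ has no points). For each injection of the points of $D_0$ into these points, attach $|B|+1$ disjoint copies of the markers of $D_0$. This structure embeds in $\mathcal V$. By the pigeonhole principle, its image contains a copy of $D_0$ that avoids $B$ and has all its points in one sort of $\mathcal U$. This defines $f$ on $D_0$.

Assign sorts to the remaining elements of $D$ as follows. Markers go to $W$. If $j_{X_0}\neq j_{X_1}$, a point goes to the sort $X_r$ for which $j_{X_r}$ is its color. Otherwise, all remaining points go to one sort $X_r$ disjoint from $f(D_0)$. Thus an element assigned to $Z$ has color $j_Z$, and points of different colors occupy different sorts.

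Extend $f$ one element $u$ at a time. If $u$ is assigned to $Z$, form the type over $B\cup\operatorname{range}(f)$ whose new element is related to the base of $p_Z$ as in $p_Z$, is related to $\operatorname{range}(f)$ as $u$ is to $\operatorname{domain}(f)$, and enters into no other relations. The two prescriptions concern disjoint sets. Every link and every $K$-triple lies within $\mathcal U$ or within one of the prescribed structures, so the result is in $\mathcal K$. Let $f(u)$ be a realization of color $j_Z$. This proves the claim. ∎

## 5. Theories of arithmetic

Let $\mathcal L=\{0,1,+,\times,<\}$. As usual, $I\Delta_0$ and $I\Sigma_1$ are the theories of induction for bounded and for $\Sigma_1$ formulas, $B\Sigma_1$ is $I\Delta_0$ with $\Sigma_1$ collection, and $\exp$ asserts that exponentiation is total.

(16) THEOREM:

- (a) Every consistent r.e. extension of $I\Sigma_1$ in $\mathcal L$ has index $0$.
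- (b) $B\Sigma_1+\exp$ has index $1$.
- (c) $I\Delta_0+\exp$ has index $\infty$.

The proof uses the method of definable elements of Paris and Kirby (1978). Related results on $\Sigma_1$-maximal models appear in Cordón-Franco and Lara-Martín (2007). The diagonal argument for (a) follows Rosser's, and is akin to constructions of Orey sentences (see Lindström, 1997).

For $\mathcal M\models I\Delta_0+\exp$, let $K(\mathcal M)$ be the set of elements definable by $\Sigma_1$ formulas without parameters. The first fact below is due to Gaifman and Dimitracopoulos (1982). For the others see Hájek and Pudlák (1993).

(17) a) Over $I\Delta_0+\exp$, every $\Sigma_1$ formula is equivalent to an existential formula. So we may identify $\Sigma_2$ with ∃∀.

b) Every $\Sigma_1$ formula satisfiable in $\mathcal M$ has a solution in $K(\mathcal M)$.

c) A proper initial segment of $\mathcal M$ closed under addition, multiplication and exponentiation satisfies $B\Sigma_1+\exp$.

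d) There is a $\Sigma_1$ formula $Val(e,x)$, provably functional in $x$, whose values at standard $e$ include $K(\mathcal M)$. The pigeonhole principle $\forall z\exists x\forall e{<}z\,\neg Val(e,x)$ is provable in $B\Sigma_1+\exp$.

e) There is a truth definition $\exists w\,Tr(s,w)$ for $\Sigma_1$ sentences, with $Tr$ bounded. $I\Sigma_1$ proves $B\Sigma_1+\exp$, the least number principle for $\Pi_1$ formulas, and $\forall z\exists x\forall s{<}z(\exists w\,Tr(s,w)\to\exists w{<}x\,Tr(s,w))$.

*Proof of Theorem (16).* First, if $\mathcal S$ is a barren model of an r.e. theory $T\supseteq I\Delta_0+\exp$, then $K(\mathcal S)$ has a nonstandard element. Otherwise, by (17)b, $\mathcal S$ satisfies just the true $\Sigma_1$ sentences, all of which $T$ proves. Barrenness would then make $T$ prove every true $\Pi_1$ sentence, contrary to Gödel's theorem. For such an $\mathcal S$, let $\nu(z)$ be a $\Sigma_1$ definition of a nonstandard element.

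(a) Suppose that $\mathcal S$ is a barren model of the extension $T$, and let $\Gamma$ be its $\Sigma_1$ theory. The $\Pi_1$ formula
$$\beta(x):\quad\forall z\forall s\forall w\big(\nu(z)\wedge s<z\wedge Tr(s,w)\to\exists w'{<}x\,Tr(s,w')\big)$$
has a least solution $b$, by (17)e. As $\beta$ is upward closed, $b$ is defined by the $\Sigma_2$ formula $\mu(x)$ saying $\beta(x)\wedge(x=0\vee\neg\beta(x-1))$.

For a $\Sigma_1$ formula $\psi(x)$, let $\psi^+$ be $\exists x(\mu\wedge\psi)$, and let $\psi^-$ be $\exists x(\mu\wedge\neg\psi)$. Both are $\Sigma_2$, and exactly one holds in $\mathcal S$. By barrenness, that one is provable from $T\cup\Gamma$, while the other is not.

Give $T$ primitive recursive axioms, by Craig's trick. Let $Prf(x,p,s)$ say that $p$ proves $s$ from $T$ and $\Sigma_1$ sentences $t$ satisfying $\exists w{<}x\,Tr(t,w)$. This formula is $\Delta_1$ over $I\Sigma_1$. For standard $p,s$, it holds in $\mathcal S$ at $b$ iff $p$ proves $s$ from $T\cup\Gamma$. By the diagonal lemma, choose a $\Sigma_1$ formula $\psi(x)$ equivalent over $I\Sigma_1$ to
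$$\exists p\big(Prf(x,p,\ulcorner\psi^-\urcorner)\wedge\forall p'{<}p\,\neg Prf(x,p',\ulcorner\psi^+\urcorner)\big).$$
If $\psi^-$ holds, its standard proof shows that $\psi(b)$ holds. If $\psi^+$ holds, then a witness $p$ for $\psi(b)$ is bounded by the standard proof of $\psi^+$, and so is a standard proof of $\psi^-$. Both cases are contradictory.

(b) Let $T=B\Sigma_1+\exp$, and let $\mathcal S$ be a barren model of $T$. By (17)d, the $\Pi_1$ formula $\forall z\forall e(\nu(z)\wedge e<z\to\neg Val(e,x))$ has a solution in $\mathcal S$, but none in $K(\mathcal S)$. By (17)b it is loose. Lemmas (6) and (14)a now show that $T$ has no barren model in $\mathcal L_1$.

To find one in $\mathcal L$, let $\Gamma$ be a maximal set of $\Sigma_1$ sentences consistent with $T$. Take $\mathcal M\models T\cup\Gamma$. Passing to an elementary extension, we may suppose that $K(\mathcal M)$ is bounded. By (17)b,c, the initial segment $\mathcal I$ generated by $K(\mathcal M)$ satisfies $T\cup\Gamma$.

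Let $\forall u\exists v\,\eta(u,v)$, with $\eta$ bounded, be consistent with $T\cup\Gamma$. Let the $\Sigma_1$ formula $\delta$ define $a\in K(\mathcal M)$. By collection, the $\Sigma_1$ sentence
$$\exists y\exists x\big(\delta(x)\wedge\forall u{\le}x\,\exists v{\le}y\,\eta(u,v)\big)$$
is consistent with $T\cup\Gamma$. So it belongs to $\Gamma$, and it holds in $\mathcal M$ with $y\in K(\mathcal M)$. Since $a$ was arbitrary, $\mathcal I\models\forall u\exists v\,\eta$. Thus $\mathcal I$ satisfies every $\Pi_2$ sentence consistent with $T\cup\Gamma$. Taking negations shows that $\mathcal I$ is barren.

(c) By (17)a, inclusions between models of $I\Delta_0+\exp$ preserve bounded formulas. The theory has $\Pi_2$ axioms, so it is preserved under unions of chains. It therefore has ∀∃ axioms, by the Chang–Łoś–Suszko theorem, and Corollary (11) applies. ∎

## 6. Assessing feasibility

Call a sentence *Bernays–Schönfinkel* if it is ∃∀ and has no function symbols or constants. Satisfiability of such sentences is decidable (Ramsey, 1930). In computing the index of a sentence, we take $\mathcal L$ to consist of the symbols occurring in it.

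(18) THEOREM:

- (a) The set of Bernays–Schönfinkel sentences extendable in $\mathcal L$ is $\Pi^1_1$-complete, even for the prefix ∃∀∀∀.
- (b) The set of Bernays–Schönfinkel sentences extendable in $\mathcal L_2$ is $\Pi^0_1$-complete.

We use two results about finite sets $D$ of tiles with horizontal and vertical matching rules. Whether $D$ tiles $\mathbb Z^2$ is $\Pi^0_1$-complete (Berger, 1966). Given $d_0\in D$, call a tiling of $\mathbb N^2$ *recurrent* if $d_0$ occurs at infinitely many positions $(n,0)$. Whether a recurrent tiling exists is $\Sigma^1_1$-complete (Harel, 1985).

*Proof of (a).* Barrenness is an arithmetical property of the complete theory of a model, so extendability is $\Pi^1_1$ by Lemma (5).

Given $D$ and $d_0$, use unary predicates $N,O,B$ and binary predicates $Next$, $I$, $R$ and $Q_d$ for $d\in D$. Let $\omega(c)$ be the conjunction of the following clauses. It can be written with three universal quantifiers.

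(19) a) $O$, $Next$ and the $Q_d$ apply only to members of $N$. $Next$ is a one-one partial function. At most one element, the *origin*, satisfies $O$, and it has no predecessor.

b) Each pair from $N$ satisfies exactly one $Q_d$, which gives its tile. If $Next(x,y)$ and $N(z)$, the tiles at $(x,z),(y,z)$ match horizontally, and those at $(z,x),(z,y)$ match vertically.

c) $I(z,x)$ implies $N(x)\wedge\neg O(x)$. $Next(x,y)$ implies $I(z,x)\leftrightarrow I(z,y)$.

d) Apart from $c=c$, the only atomic facts involving $c$ that may hold are $B(c)$, and $R(c,x)$ for $x\in N$.

e) If there is an origin, then $B(c)$. If $O(z)$ and $Next(x,y)$, then $R(c,x)$ holds when the tile at $(x,z)$ is $d_0$, and $R(c,x)\leftrightarrow R(c,y)$ holds otherwise.

f) $I(z,x)$ implies $R(c,x)\leftrightarrow R(z,x)$.

Let $\tau$ be $\exists c\,\omega(c)$, and call solutions of $\omega$ *hubs*. We show that $\tau$ has a barren model iff there is a recurrent tiling.

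Let $\mathcal S$ be barren, with hub $c$. If there is an origin, let $o_0,o_1,\dots$ be the maximal $Next$-chain starting there. Call $n$ *good* if $o_{n+1}$ exists and the tile at $(o_n,o_0)$ is $d_0$. Infinitely many good $n$ give a recurrent tiling. Suppose instead that there is no origin, or that there is a least $m$ such that no $n\ge m$ is good. In the second case $o_m$ exists, since $m=0$ or $m-1$ is good.

Add a duplicate $c'$ of $c$ with one alteration. In the first case reverse the truth value of $B(c')$. In the second, reverse that of $R(c',o_n)$ for all $n\ge m$. Clause (e) holds of $c'$, vacuously or by the choice of $m$. Clause (f) holds because (c) excludes $I(z,o_n)$. Also add an element $w$ with $R(w,x)$ for all $x\in\mathcal S$, and no other relations. In the resulting extension, $c'$ is the only hub.

This extension satisfies $\{\tau\}\cup Th_\exists(\mathcal S)$. But it falsifies an ∃∀ sentence true in $\mathcal S$, namely the one saying that some hub has the value of $B(c)$, or of $R(c,o_m)$, found in $\mathcal S$. This contradicts barrenness.

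Conversely, a recurrent tiling gives a model on $\mathbb N\cup\{c\}$ in which $I$ is empty and $B(c)$ and all $R(c,n)$ hold. Treat $c$ as a constant, and extend this model to an e.c. model $(\mathcal S,c)$ of the universal sentence $\omega(c)$. We show that $\mathcal S$ is barren for $\tau$.

Let $\chi$ be an ∃∀ sentence true in $\mathcal S$. By (7)b there is a finite $F\subseteq\mathcal S-\{c\}$ such that $\chi$ holds in any structure into which $F\cup\{c\}$ embeds with $c$ sent to a hub. Extend $\mathcal S$ by an element $w$ with just these relations:

- $I(w,x)$ for $x\in N-\mathbb N$;
- $R(w,x)$ for those $x\in N$ with $R(c,x)$;
- $R(w,x)$ for all $x\in\mathcal S-N$ other than $c$.

Since $\mathbb N$ is closed under $Next$ and its inverse, $c$ is still a hub. Choose $m$ above $F\cap\mathbb N$ with tile $d_0$ at $(m,0)$, and let $G=F\cup\{w,0,\dots,m+1\}$. The existential sentence $\varepsilon$ describing $G$ is true in $\mathcal S$, by existential closure.

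Consider any model of $\tau$ containing $G$, with hub $c'$. Each $x\in F$ satisfies $N(x)$ or $R(w,x)$, so $c'\notin F$ by (d). Both hubs satisfy $B$, by (e). They agree about $R$ on $(F\cap N)-\mathbb N$, by (f). Both bear $R$ to $0,\dots,m$, by (e) and downward induction. Clause (d) settles their remaining relations. So fixing $F$ and sending $c$ to $c'$ is an embedding. Hence $\tau\wedge\varepsilon\models\chi$, as required. ∎

*Proof of (b).* Let $\tau$ be $\exists\bar x\varphi$ with $\varphi$ universal. By Theorem (10), $\tau$ is not extendable in $\mathcal L_2$ iff some e.c. structure for $\tau$ satisfies $\tau$. By (7), this holds iff there is an existential $\psi(\bar x)$ such that $\tau\wedge\exists\bar x\psi$ is satisfiable and $\tau\wedge\exists\bar x(\psi\wedge\neg\varphi)$ is not. Both sentences have Bernays–Schönfinkel prenex forms. So nonextendability is r.e.

Given $D$, let $\tau$ now make the following assertions.

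- $Next$ is a one-one partial function on $N$, contained in a strict partial order $<$.
- For each $w\in W$, the relations $Q_d(w,\cdot,\cdot)$ satisfy (19)b.
- $R(w,x)$ implies $W(w)$.
- $\exists c\forall w\,\neg R(w,c)$.

If $D$ does not tile $\mathbb Z^2$, it fails to tile some $n\times n$ square. The existence of a $Next$-chain of $n$ members of $N$ is consistent with $\tau$, and forces $W$ and $R$ to be empty. This supplies a $\psi$ as above, so $\tau$ is not extendable in $\mathcal L_2$.

Suppose that $D$ tiles $\mathbb Z^2$, and take any model of $\tau$ with witness $c$. Since $Next$ has no cycles, there is $h:N\to\mathbb Z$ such that $Next(x,y)$ implies $h(y)=h(x)+1$. Add an element $w\in W$ with $R(w,c)$, and let $Q_d(w,x,y)$ hold iff $d$ is the tile at $(h(x),h(y))$. The extension satisfies $\tau$, with witness $w$. It also satisfies $\exists w\,R(w,c)$, so the original model was not e.c. Hence $\tau$ is extendable in $\mathcal L_2$. ∎

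(20) COROLLARY: Some Bernays–Schönfinkel sentence is not extendable in its own language, although one scientist succeeds in all its hyperarithmetical models.

*Proof.* Having a hyperarithmetical recurrent tiling is a $\Pi^1_1$ property. By Harel's theorem, some $D,d_0$ therefore have recurrent tilings but no hyperarithmetical one. Every barren model of the sentence built in (19) computes a recurrent tiling. Apply Lemma (5). ∎

## 7. Conclusion

When all sentences are admissible hypotheses, inquiry can be impossible for two reasons. The ∃∀ consequences of the background theory may hold in an existentially closed structure, in which case no additional vocabulary helps. Or the language may be too poor, in which case two unary predicates remove the obstacle, without any assumption about their interpretation.

Osherson, Stob and Weinstein (1992) suggest that a database should be able to assess the feasibility of an inquiry before undertaking it. For a relational ∃∀ axiom, Theorem (18) shows how much this depends on what the database observes. If it observes only what the axiom mentions, the assessment is not hyperarithmetical. If it observes two further unary predicates, every infeasible inquiry can be recognized as such by a finite search.
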